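# A short proof of the identification of exit indirect effects in cluster-randomized trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cluster-randomized trial with several unordered mediators, the exit indirect effect measures the part of the treatment effect that reaches the outcome through one mediator last. Ohnishi and Li identified this effect under sequential ignorability and conditional homogeneity. We prove their theorem in full by applying one substitution identity twice. The argument also gives their formulas for the natural indirect effect and for any number of mediators, and it shows exactly how much homogeneity is needed. Their companion theorem on the exit spillover mediation effect is false as stated in the arXiv text. We prove a corrected version by the same argument and show by example that none of the corrections can simply be omitted.

## 1 Introduction

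A cluster-randomized trial (CRT) assigns treatment to groups and records mediators and outcomes on their members. Because members interact, one person's outcome may depend on everyone's mediators. Mediation estimands are therefore means of potential outcomes evaluated at random vectors of potential mediators. An identification theorem expresses such a mean through the law of the observed data.

For a single mediator, the basic result is the mediation formula of Pearl (2001); see also Imai et al. (2010). VanderWeele et al. (2013) and Cheng and Li (2024) studied its individual and spillover components in CRTs. For independent data with unordered mediators, Xia and Chan (2022) introduced exit indirect effects and identified them through a homogeneity condition. Ohnishi and Li (2024), hereafter OL, combined these lines of work. Their main identification result, Theorem 1, concerns the exit indirect effect (EIE), and their Theorem 2 concerns its spillover component. All numbering and comments below refer to the arXiv text of OL, which we have not compared with the journal version.

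The proof in OL, the only one we know for the clustered formula, transforms each nested counterfactual mean step by step. After using homogeneity, it conditions on a potential mediator and adds the event of being treated. It then exchanges the resulting cross-world conditioning event for a single-world one and passes to observed variables. This takes eleven displayed equalities, and similar chains are needed for the spillover effect and the natural indirect effect.

This note makes three contributions. First, we prove Theorem 1 of OL in two displays, without conditioning jointly on treatment and a control-world mediator and without exchanging conditioning events. Second, we obtain their Theorems 3 and 5 from the same computation, along with a necessary and sufficient form of the homogeneity condition. Finally, we show that their Theorem 2 cannot be proved as stated, and we prove a corrected version.

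### 1.1 A motivating observation

Fix the covariates, and let $g(m)$ be the mean treated outcome when all mediators are set to $m$. Ignorability allows the random response surface to be replaced by $g$ at any argument computed from one world's mediators. If the argument is the treated mediator vector itself, this says that $g$ is the observed regression. If the argument has one block held constant, it evaluates the means that occur in the homogeneity condition. These two cases are all that the proof needs.

The ingredients are not new. The substitution rule is standard probability, and the homogeneity step is that of Xia and Chan (2022), as adapted by OL. The surface $g$ also occurs as an intermediate term in derivations of the mediation formula (Pearl, 2001; Nguyen et al., 2022). The saving comes from removing treatment at the outset, after which the two halves of those derivations become the same identity.

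## 2 Assumptions, Estimands, and Identification

### 2.1 Notation and data structure

We consider a generic cluster with size $N$, baseline covariates $\mathbf C$ and treatment $A\in\{0,1\}$, and put $Z=(\mathbf C,N)$. The potential mediator vectors are $\mathbf M^{(1)}(a),\mathbf M^{(2)}(a)\in\mathbb R^N$. For a given $k\in\{1,2\}$, write
$$
U(a)=\mathbf M^{(k)}(a),\qquad V(a)=\mathbf M^{(3-k)}(a),\qquad M(a)=(U(a),V(a)).
$$
Member $j$ has potential outcomes $Y_j(a,m)$, where $m=(u,v)$. We abbreviate $Y_j(1,m)$ to $Y_j(m)$ or $Y_j(u,v)$. The observed mediators and outcomes are $M=(U,V)$ and $Y_j$. The subscript $-j$ deletes coordinate $j$, and $\mathbb E_z$ is expectation given $Z=z$. Assumptions 1–6 restate those of OL in this notation.

**Assumption 1 (Consistency).** Potential variables depend only on interventions in their own cluster, and $M=M(A)$ and $Y_j=Y_j(A,M(A))$.

**Assumption 2 (Randomization).** $A$ is drawn independently of all baseline and potential variables, with $0<P(A=1)<1$.

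**Assumption 3 (Super-population and positivity).** $N$ has finite support. Given $Z$, the mediators have in each arm a strictly positive density on the product $\mathcal M$ of their valid ranges.

Densities are taken with respect to a product measure $\lambda$, such as Lebesgue or counting measure in each coordinate. Positivity serves only to ensure that a null set for the treated mediators is also null for the measures in our formulas.

We make the usual conventions explicit. The probability space is standard Borel, potential outcomes are jointly measurable in $m$ and the sample point, and all means and integrals written below converge absolutely. Conditioning on a value refers to a regular conditional distribution. An independence statement made for all $m$ refers to this one distribution, so its exceptional null set does not depend on $m$.

OL use such a reading when they set $m$ equal to the value being conditioned on. Appendix A.1 shows that it is automatic in the usual cases, and that without some such reading the theorem has no valid proof.

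### 2.2 Causal mediation estimands

Let $H_j$ be the vector whose $j$th coordinate is $U_j(1)$ and whose other coordinates are $U_{-j}(0)$. Define
$$
D(v)=\frac1N\sum_{j=1}^N\{Y_j(U(1),v)-Y_j(U(0),v)\},\qquad
D^{\mathrm s}(v)=\frac1N\sum_{j=1}^N\{Y_j(U(1),v)-Y_j(H_j,v)\}.
$$
The EIE and the exit spillover mediation effect (ESME) of mediator $k$ are
$$
\mathrm{EIE}^{(k)}=\mathbb E\,D(V(1)),\qquad \mathrm{ESME}^{(k)}=\mathbb E\,D^{\mathrm s}(V(1)).
$$
The interaction effect and the natural indirect effect are
$$
\mathrm{INT}=\mathbb E\{D(V(1))-D(V(0))\},\qquad
\mathrm{NIE}=\mathbb E\Big[\frac1N\sum_{j=1}^N\{Y_j(M(1))-Y_j(M(0))\}\Big].
$$
Expanding the definitions gives $\mathrm{NIE}=\mathrm{EIE}^{(1)}+\mathrm{EIE}^{(2)}-\mathrm{INT}$.

### 2.3 Nonparametric identification

**Assumption 4 (Sequential ignorability).** For all $j$, $a,b\in\{0,1\}$ and $m\in\mathcal M$: (i) $Y_j(a,m)\perp M(a)\mid A=a,Z$; and (ii) $Y_j(a,m)\perp M(b)\mid Z$.

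**Assumption 5 (Conditional homogeneity).** For both choices of $k$, for $b\in\{0,1\}$ and for almost every $(z,v)$,
$$
\mathbb E_z[D(v)\mid V(b)=v]=\mathbb E_zD(v),
$$
and the same holds for $D^{\mathrm s}$.

Let $F_a$ and $G_a$ be the laws of the observed $U$ and $V$ given $A=a$ and $Z$, and let
$$
\mu_j(m)=\mathbb E[Y_j\mid A=1,M=m,Z].
$$
We suppress their dependence on $Z$.

**Theorem 1** (Theorem 1 of OL). *Under Assumptions 1–5,*
$$
\mathrm{EIE}^{(k)}=\mathbb E\Big[\frac1N\sum_{j=1}^N\iint\mu_j(u,v)\,(F_1-F_0)(du)\,G_1(dv)\Big]. \tag{1}
$$

The proof is in Appendix B.1. It uses only the equality of conditional means implied by Assumption 4(ii) at $a=1$, and only the case $(D,\,b=1)$ of Assumption 5. It applies unchanged to any number of mediators (Appendix A.2).

**Corollary 1.** *(a) Under Assumptions 1–4, formula (1) holds if and only if*
$$
\mathbb E\int\big\{\mathbb E_Z[D(v)\mid V(1)=v]-\mathbb E_ZD(v)\big\}\,G_1(dv)=0. \tag{2}
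$$
*(b) Under Assumptions 1–5, with $\bar\mu=N^{-1}\sum_j\mu_j$,*
$$
\mathrm{INT}=\mathbb E\int\bar\mu\,d\{(F_1-F_0)\otimes(G_1-G_0)\},\qquad
\mathrm{NIE}=\mathbb E\int\bar\mu\,d(F_1\otimes G_1-F_0\otimes G_0).
$$

The last formula is Theorem 5 of OL. For the spillover effect, OL add one condition.

**Assumption 6 (Pairwise cross-world independence).** For both choices of $k$ and all $j\ne j'$, $U_j(1)\perp U_{j'}(0)\mid Z$.

Write $F_{a,j}$ and $F_{a,-j}$ for the marginals of $F_a$. Theorem 2 of OL asserts that, under Assumptions 1–6, $\mathrm{ESME}^{(k)}$ equals
$$
\mathbb E\Big[\frac1N\sum_{j=1}^N\iint\mu_j(u,v)\,(F_{1,j}\otimes F_{1,-j}-F_{1,j}\otimes F_{0,-j})(du)\,G_1(dv)\Big]. \tag{3}
$$
The first product treats a member's treated mediator as independent of the peers' treated mediators, which Assumption 6 does not provide. The second requires the following conditions, both of which the proof in OL uses implicitly.

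**Assumption 6′.** For all $j$: (i) $Y_j(m)\perp H_j\mid Z$ for all $m\in\mathcal M$; and (ii) $U_j(1)\perp U_{-j}(0)\mid Z$.

Part (ii) is the vector form of independence stated by Ohnishi et al. (2026) for a single mediator.

**Theorem 2.** *Under Assumptions 1–5 and 6′,*
$$
\mathrm{ESME}^{(k)}=\mathbb E\Big[\frac1N\sum_{j=1}^N\iint\mu_j(u,v)\,(F_1-F_{1,j}\otimes F_{0,-j})(du)\,G_1(dv)\Big]. \tag{4}
$$

Formula (4) keeps the joint treated law, as does the single-mediator interventional formula of Ham et al. (2026). It reduces to (3) if $U_j(1)\perp U_{-j}(1)\mid Z$ for every $j$, so it recovers the conclusion of OL under the independences that their proof uses. It also reduces to (3) if each $\mu_j$ is the sum of a function of $(u_j,v)$ and a function of $(u_{-j},v)$.

**Proposition 1.** *(a) Expression (3) can differ from the ESME under Assumptions 1–6 and 6′. (b) Assumptions 1–6 do not identify the ESME, even if either one of the two parts of Assumption 6′ is added.*

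## 3 Concluding Remarks

Identification of the EIE rests on two facts. Homogeneity lets the other mediator be held fixed and averaged out, and ignorability lets the response surface be replaced by its mean. Neither involves the dependence among cluster members or the number of mediators. That dependence matters once the EIE is split into individual and spillover parts, because $H_j$ combines coordinates from two worlds. Assumption 6′ and the joint law in (4) account for this difference.

## References

Cheng, C. and F. Li (2024). Semiparametric causal mediation analysis in cluster-randomized experiments. Preprint.

Gill, R. D. and J. M. Robins (2001). Causal inference for complex longitudinal data: the continuous case. *Annals of Statistics* 29, 1785–1811.

Ham, D., C. Cheng, and F. Li (2026). Semiparametric causal mediation analysis in cluster-randomized trials with post-treatment confounding. arXiv:2611.11903.

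Imai, K., L. Keele, and T. Yamamoto (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statistical Science* 25, 51–71.

Nguyen, T. Q., I. Schmid, E. L. Ogburn, and E. A. Stuart (2022). Clarifying causal mediation analysis: effect identification via three assumptions and five potential outcomes. arXiv:2011.09537.

Ohnishi, Y., M. J. Daniels, and F. Li (2026). Causal sensitivity analyses for indirect and spillover mediation effects in cluster-randomized trials: application to a pragmatic trial on chronic pain management. arXiv:2610.35884.

Ohnishi, Y. and F. Li (2024). A Bayesian nonparametric approach to mediation and spillover effects with multiple mediators in cluster-randomized trials. arXiv:2411.03489. Journal version: *Journal of the American Statistical Association*, doi:10.1080/01621459.2025.2544366.

Pearl, J. (2001). Direct and indirect effects. In *Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence*, 411–420.

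VanderWeele, T. J., G. Hong, S. M. Jones, and J. L. Brown (2013). Mediation and spillover effects in group-randomized trials: a case study of the 4Rs educational intervention. *Journal of the American Statistical Association* 108, 469–482.

Xia, F. and K. C. G. Chan (2022). Decomposition, identification and multiply robust estimation of natural mediation effects with multiple mediators. *Biometrika* 109, 1085–1100.

## A Discussion of the assumptions

### A.1 Conditioning on continuous mediators

The dependence of g-formulas on versions of conditional distributions was studied by Gill and Robins (2001). The null-set convention of Section 2.1 is automatic if $\mathcal M$ is countable, since a countable union of null sets is null. It is also automatic if the potential outcomes are continuous in $m$. In that case, off one null set, the conditional and unconditional laws agree on a countable dense set of $m$, and weak convergence extends the equality to every $m$.

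Some such convention is unavoidable. Take $N=1$ and no covariates, let the four potential mediators be independent standard normals, and set $Y_1(a,(u,v))=\mathbf 1\{u=U(0)\}$. Each fixed potential outcome is zero almost surely, so Assumption 4 holds if its null set may depend on $m$. The contrasts in Assumption 5 are almost surely constant. Yet the EIE is $-1$, while the treated outcome is almost surely zero and the right side of (1) vanishes.

### A.2 Identification with $K$ mediators

Let $V(a)$ collect all mediators other than the $k$th. The proofs of Theorems 1 and 2 never use the dimension of $V(a)$.

For $K$ mediators, Assumption 7 of OL is $Y_j(a,m)\perp(M(0),M(1))\mid A,Z$, where we read its repeated last entry as $\mathbf M^{(K)}(1)$. By randomization it implies Assumptions 4(ii) and 6′(i). Their Assumption 8 is the case $b=1$ of Assumption 5. Hence Appendix B.1 also proves their Theorem 3, which is (1) with this $V$. Their Theorem 4 is the analogue of (3). It is corrected by assuming 6′(ii) and using (4).

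## B Proofs of the Theorems

### B.1 Proof of Theorem 1

Fix $z$ outside a null set and put $g_j(m)=\mathbb E_zY_j(m)$.

**Lemma 1 (Substitution).** *Suppose that $Y_j(m)\perp T\mid Z$ for all $m\in\mathcal M$. If $h$ is a measurable map into $\mathcal M$ and $Y_j(h(T))$ is integrable, then*
$$
\mathbb E_z[Y_j(h(T))\mid T]=g_j(h(T))\quad\text{almost surely}.
$$

*Proof.* Given $T=t$, the argument $h(T)$ is the constant $h(t)$, and $Y_j(h(t))$ keeps its mean $g_j(h(t))$ by hypothesis. ∎

*Proof of Theorem 1.* By Assumptions 1 and 2, the law of $(M,Y_j)$ in arm $a$ is that of $(M(a),Y_j(a,M(a)))$. Thus $F_a$ and $G_a$ are the laws of $U(a)$ and $V(a)$, and almost surely
$$
\mu_j(M(1))=\mathbb E_z[Y_j(M(1))\mid M(1)]=g_j(M(1)), \tag{5}
$$
by Assumption 4(ii) and Lemma 1 with $h$ the identity. By positivity, $\mu_j=g_j$ almost everywhere for $\lambda$, and hence for each $F_a\otimes G_b$. Next,
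$$
\mathbb E_zD(V(1))=\int\mathbb E_zD(v)\,G_1(dv)=\frac1N\sum_{j=1}^N\iint g_j(u,v)\,(F_1-F_0)(du)\,G_1(dv). \tag{6}
$$
The first equality is Assumption 5 integrated against $G_1$. The second takes expectations in Lemma 1 with $T=M(a)$ and $h(u,v')=(u,v)$, for fixed $v$ and $a=0,1$. Replacing $g_j$ by $\mu_j$ and averaging over $Z$ gives (1). ∎

### B.2 Proof of Corollary 1

(a) Only the first equality in (6) uses Assumption 5. The difference between its two sides, averaged over $Z$, is the left side of (2).

(b) Assumption 5 with $b=0$ gives (6) with $V(0),G_0$ in place of $V(1),G_1$. Subtracting the two versions gives the formula for INT. The formula for NIE follows from $\mathrm{NIE}=\mathrm{EIE}^{(1)}+\mathrm{EIE}^{(2)}-\mathrm{INT}$ and
$$
(F_1-F_0)\otimes G_1+F_1\otimes(G_1-G_0)-(F_1-F_0)\otimes(G_1-G_0)=F_1\otimes G_1-F_0\otimes G_0.\qquad∎
$$

### B.3 Proof of Theorem 2

By Assumption 6′(ii), $H_j$ has law $F_{1,j}\otimes F_{0,-j}$. By Assumption 6′(i), Lemma 1 applies with $T=H_j$ and $h(u)=(u,v)$, so
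$$
\mathbb E_zY_j(H_j,v)=\int g_j(u,v)\,(F_{1,j}\otimes F_{0,-j})(du).
$$
Thus (6) holds with $D^{\mathrm s}$ in place of $D$ and $F_{1,j}\otimes F_{0,-j}$ in place of $F_0$. The measure $F_{1,j}\otimes F_{0,-j}\otimes G_1$ is absolutely continuous with respect to $\lambda$, so we may again replace $g_j$ by $\mu_j$ and average over $Z$. ∎

### B.4 Proof of Proposition 1

In all three examples $N$ is fixed, there are no covariates, and $A$ is an independent fair coin. The outcomes depend on neither $a$ nor $v$. The coordinates of $V(0)$ and $V(1)$ are independent standard normals, independent of everything else.

Assumptions 1 and 2 then hold, and Assumption 4(i) follows from 4(ii). Assumption 5 holds because the contrasts for $U$ are independent of $V(b)$, while those for $V$ vanish. It remains to check positivity and the independence conditions involving $U$.

*Part (a).* Let $N=2$, and let $U(0)$ and $U(1)$ be independent bivariate normal vectors, each with zero means, unit variances and correlation $\rho\in(0,1)$. Set $Y_j(u,v)=u_1u_2$. The densities are positive, the response surfaces are nonrandom and the two worlds are independent, so Assumptions 1–6 and 6′ hold. We have
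$$
\mathrm{ESME}^{(k)}=\frac12\sum_{j=1}^2\mathbb E\big[U_j(1)U_{3-j}(1)-U_j(1)U_{3-j}(0)\big]=\rho.
$$
Expression (3) equals $0$, since it integrates $u_1u_2$ against products of centered laws.

*Part (b).* Both examples use the parity construction from Bernstein's classical example of pairwise independence. Each has a parameter $s\in\{-1,1\}$ that changes the ESME but not the observed law.

First let $N=2$, and let the four variables $U_j(a)$ be independent uniform signs. Positivity and Assumptions 6 and 6′(ii) hold. Put
$$
R_j=U_j(1)U_{3-j}(0),\qquad Y_j(u,v)=s\,u_1u_2R_j.
$$
Given either $M(0)$ or $M(1)$, the pair $(R_1,R_2)$ is uniform on $\{-1,1\}^2$. Hence Assumption 4 holds, and the observed outcome pair is uniform given $(A,M)$ for both values of $s$. But $\mathbb E\,Y_j(U(1),v)=0$ and $Y_j(H_j,v)=sR_j^2=s$, so the ESME is $-s$.

Next let $N=3$, and let $U_1(0),U_2(0),U_3(0),U_2(1),U_3(1)$ be independent uniform signs. Put
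$$
U_1(1)=s\,U_2(0)U_3(0),\qquad Y_j(u,v)=u_1u_2u_3.
$$
The six signs are pairwise independent, which gives Assumption 6. The response surfaces are nonrandom, which gives Assumptions 4 and 6′(i). Each $U(a)$ is uniform on $\{-1,1\}^3$, so positivity holds and the observed law does not depend on $s$. Here $Y_1(H_1,v)=s$, and every other term of $D^{\mathrm s}$ has mean zero. The ESME is therefore $-s/3$. ∎
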